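# Controllability Analysis of Laplacian Networks from Node Degrees Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Laplacian network on a connected threshold graph remains controllable when one node of each degree is left without an input. In this paper, we ask how much of this rule survives on arbitrary connected, undirected, unweighted graphs, with each input acting on a single node. We first show that $k$ nodes can be left uncontrolled whenever their degrees differ pairwise by at least $\frac32\ln k+3$. Hence, if there are $s$ distinct degrees, the degree sequence alone identifies $(\frac23-o(1))\,s/\ln s$ nodes that need no input. We then prove that the constant $\frac23$ is optimal in the worst case over degree sequences. If the edges are also known, at least $3s/8$ nodes can be left uncontrolled. However, the threshold-graph count of $n-s$ control nodes, where $n$ is the network size, fails already for $s=n-2$: such graphs can require a number of control nodes that is linear in $n$.

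## I. Introduction

The operator of a large network often knows how many neighbors each agent has without knowing who those neighbors are. It is then natural to ask which agents must be actuated so that the network is controllable however it is wired. Even for a fully known linear system, finding the fewest such agents is NP-hard [1]. Node degrees are known to be informative about the structural controllability of random networks [2], but that theory treats the couplings as free parameters. It does not cover Laplacian dynamics, where the graph fixes every coupling.

One line of work on Laplacian controllability allows any topology. It gives conditions in terms of symmetries and equitable partitions [3], distances [4], zero forcing [5], or node sets that support an eigenvector [6], [7]. All of these conditions require knowledge of the edges.

A second line of work treats special families of graphs, and there a rule based only on degrees has emerged. A connected graph with $n$ nodes and $n-1$ distinct degrees is a threshold graph, and it is controllable from one node [8]. Mousavi, Haeri, and Mesbahi [9] proved that a connected threshold graph with $s$ distinct degrees needs exactly $n-s$ control nodes, and that any one node of each degree may be left out; see also Hsu [10]. The characterization in [11] implies that the same selection is sufficient for connected cographs, because the sibling nodes used there have equal degrees.

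The selection rule of [9] makes sense for every graph. *Does it work for every graph, and if not, how many nodes can be left uncontrolled on the evidence of their degrees?* To our knowledge, this question has not been considered. For connected, undirected, unweighted graphs with one input per control node, our contributions are as follows.

First, we give a sufficient condition for controllability that involves only the degrees of the uncontrolled nodes (Theorem 1). It leaves $(\frac23-o(1))s/\ln s$ nodes without an input. Second, we show that knowing the edges raises this guarantee to $3s/8$ (Theorem 2). Third, we construct graphs with $n-2$ distinct degrees that need at least $n/176$ control nodes, where the rule of [9] would use two (Theorem 3). Finally, our main result is that the first guarantee is asymptotically exact: in the worst case, no method that sees only the degree sequence can improve the constant $\frac23$ (Theorem 4). The sequences used for this result have $n$ much larger than $s$.

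Some of our tools have classical origins. Subtracting a constant from the entries of a matrix to locate eigenvalues with zero-sum eigenvectors is an idea used in [12]. Nonsingularity tests based on sums of reciprocals go back to Ostrowski and to Fan and Hoffman [13]. Theorem 3 uses a variant of the graph composition of Tyshkevich [14], and the last rounding step for Theorem 4 follows the absorption idea from extremal combinatorics.

The paper is organized as follows. §II fixes the notation and formulates the problem. §III presents the selection procedure and compares it with what is possible when the edges are known. §IV proves the optimality of the procedure, and §V concludes.

## II. Notation and Preliminaries

*Notation:* We write $e_v$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of a set $S$, and $J=\mathbf 1\mathbf 1^T$. The row of a matrix $X$ indexed by $v$ is $X_v$. The vector $\nu_S$ agrees with $\nu$ on $S$ and is zero elsewhere.

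*Graph:* A graph $G=(V,E)$ is undirected, unweighted, and loop-free. Its adjacency matrix is $A(G)$, the degree of a node $v$ is $d(v)$, and its Laplacian is $L(G)=\mathrm{diag}(d(v))-A(G)$. We write $n=|V|$ and let $s$ be the number of distinct degrees.

*Eigenpairs:* The eigenpairs of $G$ are those of $L(G)$. Thus, a nonzero $\nu$ is an eigenvector with eigenvalue $\lambda$ exactly when

$$(d(v)-\lambda)\nu_v=\sum_{u\sim v}\nu_u\qquad\text{for all }v\in V.\tag{1}$$

Suppose that $\mathbf 1^T\nu=0$. By (1), adding edges outside the support of $\nu$ preserves the eigenpair. If a node outside the support has no neighbor in it, then joining that node to the whole support preserves $\nu$ and raises $\lambda$ by one (cf. [15]).

### A. Degree Sequences

A *realization* of $\mathbf d=(d_1,\dots,d_n)$ is a graph on $\{1,\dots,n\}$ in which node $i$ has degree $d_i$. By the Erdős–Gallai theorem [16], a nonincreasing sequence of nonnegative integers with even sum has a realization if and only if

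$$\sum_{i\le k}d_i\le k(k-1)+\sum_{i>k}\min\{d_i,k\}\qquad\text{for all }k.$$

By the Gale–Ryser theorem [16], two such nonincreasing sequences $(a_i)$ and $(b_j)$, with equal sums of either parity, are the degrees of the two sides of a bipartite graph if and only if $\sum_{i\le k}a_i\le\sum_j\min\{b_j,k\}$ for all $k$.

**Lemma 1.** *Let $K\ge5$, and consider integer sequences of length $K$ with entries in $[0.45K,0.55K]$. Any such sequence with even sum has a realization. Any two such sequences with equal sums have a bipartite realization.*

*Proof:* In both tests, the left side is at most $0.55Kk$. In the first test, the right side is $k(K-1)$ for $k\le0.45K$. For larger $k$, it exceeds $0.55Kk$ by at least $(k-K/2)^2+0.2K^2-k\ge0$. In the second test, the right side is the total sum for $k\ge0.55K$, and it is at least $\frac9{11}Kk$ otherwise. ∎

### B. Problem Formulation

Let $G$ be connected with $n\ge2$, and consider

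$$\dot x=-L(G)x+Bu,\tag{2}$$

where the columns of $B$ are the vectors $e_v$ for $v$ in a set $V_C$ of *control nodes*. The nodes of $F=V\setminus V_C$ are the *followers*. We call $F$ *admissible* if (2) is controllable. In this setting, the Popov–Belevitch–Hautus test reads as follows.

**Proposition 1 ([17]).** *The set $F$ is admissible if and only if no eigenvector of $G$ has its support in $F$.*

If $F\ne V$, an eigenvector supported in $F$ is nonconstant. Since $G$ is connected, it then satisfies $\mathbf 1^T\nu=0$.

Now let $\mathbf d$ be a sequence with a connected realization. A set $F$ is *safe* for $\mathbf d$ if it is admissible in every connected realization of $\mathbf d$. A selection method that sees only the degrees is correct precisely when it returns a safe set. Define

$$\varphi(s)=\min_{\mathbf d}\ \max\{|F|:F\text{ is safe for }\mathbf d\},$$

where the minimum is over all such sequences with exactly $s$ distinct entries. For a connected threshold graph, the inner maximum equals $s$ by [9]. Our main goal is to determine $\varphi(s)$ asymptotically.

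## III. Controllability of Networks with Distinct Follower Degrees

In this section, we study eigenvectors supported on nodes of distinct degrees, and then use them to select control nodes.

### A. Eigenvectors Supported on the Followers

We begin by showing that the rule of [9] can fail.

**Example 1.** Take seven nodes $v_5,v_6,v_7,v_8,v_9,v_{10},v_{13}$. Join $v_8$ to $v_5,v_6,v_7,v_{10}$, join $v_9$ to $v_5,v_6,v_7$, join $v_{13}$ to $v_6,v_7,v_{10}$, and join $v_7$ to $v_{10}$. Then add ten *outer* nodes:

- for each of the six pairs in $\{v_5,v_6,v_7,v_{10}\}$, one node adjacent to that pair, $v_9$, and $v_{13}$;
- four nodes adjacent to $v_8$, $v_{10}$, and $v_{13}$.

Let $\nu$ vanish on the outer nodes and take the values below.

| node | $v_5$ | $v_6$ | $v_7$ | $v_8$ | $v_9$ | $v_{10}$ | $v_{13}$ |
|---|---|---|---|---|---|---|---|
| degree | 5 | 6 | 7 | 8 | 9 | 10 | 13 |
| $\nu$ | −1 | −1 | −1 | 2 | 3 | −1 | −1 |
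| sum of $\nu$ over neighbors | 5 | 4 | 3 | −4 | −3 | 0 | −3 |

The sum of $\nu$ over the neighbors of each outer node is zero. Hence (1) holds with $\lambda=10$, and these seven nodes of distinct degrees do not form an admissible set.

The degrees in Example 1 are crowded around the eigenvalue. The next lemma shows that some crowding is unavoidable. For a given $\lambda$, define

$$w(v)=\left|d(v)-\lambda+\tfrac12\right|+\tfrac12,\qquad h(S)=\sum_{v\in S}\frac1{w(v)}.$$

**Lemma 2.** *Let $(\lambda,\nu)$ be an eigenpair with $\mathbf 1^T\nu=0$. Suppose that $\nu$ is supported in a disjoint union $P\cup Q\cup Z$, where $d(v)\ge\lambda-\frac12$ on $P$ and $d(v)\le\lambda-\frac12$ on $Q$. Let $h^*=\max\{h(P),h(Q)\}$.*

1. *If $Z=\emptyset$, then $h^*\ge2$.*
2. *If $|Z|=1$, then $h^*\ge\frac23$.*

*Proof:* Write $A=A(G)$ and $a_S=\|\nu_S\|_1$. We have $w(v)=d(v)-\lambda+1$ on $P$ and $w(v)=\lambda-d(v)$ on $Q$. From (1) and $J\nu=0$,

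$$\sum_{v\in P\cup Q}w(v)\nu_v^2=\nu_P^T\left(A+I-\tfrac12J\right)\nu-\nu_Q^T\left(A-\tfrac12J\right)\nu.$$

Both matrices are symmetric with entries $\pm\frac12$, and they agree off the diagonal. The terms that couple $P$ and $Q$ therefore cancel. Applying the Cauchy–Schwarz inequality to the left side gives

$$a_P^2+a_Q^2\le h^*\left[\tfrac12(a_P^2+a_Q^2)+\tfrac12a_Z(a_P+a_Q)\right].$$

This proves the first claim. If $|Z|=1$, then $a_Z\le a_P+a_Q$, because $\nu$ has zero sum. Thus $a_P+a_Q>0$, and the bracket is at most $\frac32(a_P^2+a_Q^2)$. ∎

### B. Selection of Control Nodes from the Degrees

*Procedure 1:* Let $\tilde d_1<\dots<\tilde d_s$ be the distinct degrees, and let $q=\lceil\frac32\ln s+3\rceil$. Choose one node of each of the degrees $\tilde d_1,\tilde d_{1+q},\tilde d_{1+2q},\dots$ as a follower. Make all other nodes control nodes.

**Theorem 1.** *In a connected graph with $n\ge2$, any set of $k\ge1$ nodes whose degrees differ pairwise by at least $\frac32\ln k+3$ is admissible. In particular, Procedure 1 returns a safe set, and*

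$$\varphi(s)\ge\frac{s}{\lceil\frac32\ln s+3\rceil}.$$

*Proof:* Let $F$ be such a set and put $q=\frac32\ln k+3$. Every graph with $n\ge 2$ has two nodes of equal degree, so $F\ne V$. Suppose that $(\lambda,\nu)$ is an eigenpair with $\nu$ supported in $F$. Then $\nu$ has zero sum, so $k\ge2$.

Let $Z$ consist of a node of $F$ whose degree is closest to $\lambda-\frac12$. Let $P$ and $Q$ consist of the nodes of $F$ with larger and smaller degrees, respectively. These sets satisfy the hypotheses of Lemma 2. In each of $P$ and $Q$, the $j$th smallest value of $w$ is at least $(j-\frac12)q$. Hence

$$h^*\le\frac1q\sum_{j=1}^{k-1}\frac1{j-\frac12}\le\frac{2+\ln(k-1)}q<\frac23,$$

contradicting Lemma 2. ∎

*Remark 1:* If $\lambda$ is an integer, then $w\ge1$ everywhere, and the node of $Z$ can be moved into $P$ or $Q$ at a cost of at most one in $h^*$. By the first part of Lemma 2, a degree gap of $\ln k+2$ then suffices. Thus, any proof that the constant $\frac32$ is optimal must use noninteger eigenvalues.

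### C. Selection of Control Nodes When the Edges Are Known

Knowledge of the edges removes the logarithmic factor.

**Theorem 2.** *Let $G$ be connected with $n\ge2$, and let $F$ contain exactly one node of each degree. Every inclusion-maximal admissible subset of $F$ has at least $3s/8$ nodes.*

*Proof:* We first show that, for any $\lambda$ and any $S\subseteq F$ of size $k$, the $\lambda$-eigenvectors supported in $S$ span a space of dimension at most $2k/5$. For $k\le2$, such an eigenvector would be a multiple of some $e_u-e_v$. Then (1) would force $d(u)=d(v)$, which is impossible.

For $k\ge3$, let $P=\{v\in S:d(v)\ge\lambda\}$ and $Q=\{v\in S:d(v)\le\lambda-1\}$. At most one node of $S$ lies in neither set. In each of $P$ and $Q$, the $j$th smallest value of $w$ is at least $j$. Delete the exceptional node, if there is one, together with the $\lfloor|P|/4\rfloor$ nodes of $P$ and the $\lfloor|Q|/4\rfloor$ nodes of $Q$ on which $w$ is smallest. At most $\lceil k/4\rceil\le2k/5$ nodes are deleted.

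On each remaining side, $h$ is at most $\sum_{j=t+1}^{4t+3}1/j$ for some $t\ge0$. This sum is $11/6$ for $t=0$ and at most $\ln7<2$ for $t\ge1$. By Lemma 2, no $\lambda$-eigenvector is supported on the remaining nodes. The dimension bound follows.

Now let $F'\subseteq F$ be a maximal admissible subset. For each $v\in F\setminus F'$, choose an eigenvector supported in $F'\cup\{v\}$; it is nonzero at $v$. Partition $F\setminus F'$ into sets $S_\lambda$ according to the chosen eigenvalue. The vectors chosen for $S_\lambda$ are independent, so their restrictions to $F'$ span a space of dimension at least $\frac35|S_\lambda|$. These spaces are mutually orthogonal, because the eigenspaces are orthogonal and the sets $S_\lambda$ are disjoint. Hence $|F'|\ge\frac35(s-|F'|)$. ∎

A set as in Theorem 2 can be found greedily with $s$ controllability tests. The next result shows that the fraction $\frac38$ cannot be replaced by $1-o(1)$, even if the followers are chosen freely.

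**Theorem 3.** *For every $r\ge1$, there is a connected graph with $n=176r$ nodes and $n-2$ distinct degrees that needs at least $r$ control nodes.*

*Proof:* We first build a block with 176 nodes. Add nine isolated nodes to Example 1. Turn three of them and the ten outer nodes into a clique. This clique has three nodes of degree 12, four of degree 15, and six of degree 16. Assign to them the *target degrees* $12,13,\dots,24$, in this order. Assign the targets $1,2,3,4,11,12$ to the six isolated nodes, and the target $i$ to each $v_i$. No degree exceeds its target, and the total shortfall is $42+33=75$.

Add nodes $a_1,\dots,a_{75}$ and $b_1,\dots,b_{75}$. Join the $a_i$ to one another and to all 26 earlier nodes, and join $a_i$ to $b_j$ when $i<j$. Join each $b_j$ to exactly one of the 26 earlier nodes, so that every shortfall is filled. Now $b_j$ has degree $j$, each earlier node has degree 75 plus its target, and $a_i$ has degree $175-i$.

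The block therefore splits into a *low* half with degrees $1,\dots,88$ and a *high* half with degrees $87,\dots,174$. The high half consists of the $a_i$ and the 13-node clique. The vector $\nu$ of Example 1 is supported in the low half. It is still an eigenvector, since the only new edges at its support come from nodes joined to all of that support.

Take $r$ copies of the block, and join the high half of copy $i$ to all nodes of copies $i+1,\dots,r$. In copy $i$, the low degrees increase by $88(i-1)$ and the high degrees increase by $88(i-1)+176(r-i)$. Altogether, the low halves have degrees $1,\dots,88r$ and the high halves have degrees $88r-1,\dots,n-2$. The graph is connected, since it has a node of degree $n-2$ and no isolated node. The $r$ copies of $\nu$ remain eigenvectors and have disjoint supports. By Proposition 1, each support must contain a control node. ∎

## IV. Optimality of the Degree-Based Selection

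In this section, we prove that Procedure 1 is asymptotically optimal.

**Theorem 4.** *For every $\varepsilon>0$ and all sufficiently large $s$, there is a degree sequence with exactly $s$ distinct entries, and with connected realizations, for which no set of at least $(\frac23+\varepsilon)s/\ln s$ nodes is safe. Consequently,*

$$\varphi(s)=\left(\tfrac23+o(1)\right)\frac s{\ln s},$$

*and the coefficient $\frac32$ in Theorem 1 cannot be decreased.*

The proof rests on the next proposition, in which nodes are named by integers. Given a matrix $X$ with rows indexed by $U$, call $S\subseteq U$ a *zero-sum set* if $\sum_{v\in S}X_v=0$.

**Proposition 2.** *Fix $0<\varepsilon\le\frac13$, and let $s$ be sufficiently large. For every $D\subseteq\{1,\dots,s\}$ with $|D|\ge(\frac23+\varepsilon)s/\ln s$, there exist a graph $H$ on a set $U\subseteq D$, a nonzero $X\in\mathbb Z^{U\times2}$, and $C\in\mathbb Z^{2\times2}$ with the following properties.*

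1. *We have $\mathbf 1^TX=0$ and $(\Delta_U-A(H))X=XC$, where $\Delta_U=\mathrm{diag}(v)_{v\in U}$.*
2. *Every $t\in\mathbb Z^U$ with $t^TX=0$ is an integer combination of indicator vectors of zero-sum sets.*

Let us first derive the theorem from this proposition.

*Proof of Theorem 4:* We may assume that $\varepsilon\le\frac13$. Let $n$ be even and sufficiently large in terms of $s$. Let $\mathbf d$ contain each of $n/2+2,\dots,n/2+s$ twice, with all other entries equal to $n/2+1$. Its sum is even, so it has a realization by Lemma 1. Every realization is connected, because all degrees exceed $n/2$.

Suppose that we prescribe all edges at a set $U$ of at most $s$ nodes, giving these nodes their correct degrees. The residual degrees outside $U$ are then $n/2+O(s)$ and have an even sum. By Lemma 1, the prescribed edges extend to a realization of $\mathbf d$.

Let $|F|\ge(\frac23+\varepsilon)s/\ln s$. If two nodes $u,v\in F$ have equal degrees, give them the same neighbors and extend. Then $e_u-e_v$ is an eigenvector, so $F$ is not safe.

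Otherwise, name each node of $F$ by its degree minus $n/2$, and apply Proposition 2 to the resulting set $D$. Let $t=(\Delta_U-A(H))\mathbf 1$, so that $t_v=v-d_H(v)$. Since $t^TX=\mathbf 1^TXC=0$, we can write

$$t=\sum_{i=1}^a\mathbf 1_{S_i}-\sum_{j=1}^b\mathbf 1_{T_j}$$

with zero-sum sets $S_i$ and $T_j$. There are finitely many choices of $D$, so $a$ and $b$ are bounded in terms of $s$. Now

$$t+\tfrac n2\mathbf 1_U=\sum_{i=1}^a\mathbf 1_{S_i}+\sum_{j=1}^b\mathbf 1_{U\setminus T_j}+\left(\tfrac n2-b\right)\mathbf 1_U$$

is a sum of $n/2+a$ indicator vectors of zero-sum sets. Place $H$ on $U$, and join each of these sets to its own node outside $U$. Every $v\in U$ then has degree $n/2+v$. Extend these edges to a realization $G$.

Let $\hat X$ be $X$ padded with zero rows. Then $L(G)\hat X=\hat X(C+\frac n2I)$. The column space of $\hat X$ is thus a nonzero invariant subspace, and it contains an eigenvector supported in $U\subseteq F$. Hence $F$ is not safe.

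The formula for $\varphi(s)$ follows by combining this with Theorem 1. A coefficient smaller than $\frac32$ in Theorem 1 would, through Procedure 1, contradict that formula. ∎

It remains to prove Proposition 2. Set

$$\beta=\tfrac23+\varepsilon,\qquad\delta=\varepsilon/4,\qquad\eta=\varepsilon/12,\qquad\gamma=\delta/16.$$

All asymptotic notation below refers to $s\to\infty$, is uniform in $D$, and may depend on $\varepsilon$.

### A. Choice of Two Central Degrees

We first reduce to the case in which $|D|=\lfloor\beta s/\ln s\rfloor$ and

$$\text{every interval of length }\ell\ge s^\delta\text{ contains }O(\ell/\ln s)\text{ elements of }D.\tag{3}$$

Choose an integer interval $\mathcal I\subseteq[1,s]$ that maximizes $|D\cap\mathcal I|(\ln|\mathcal I|)^2/|\mathcal I|$. Put $s'=|\mathcal I|$ and $\zeta=|D\cap\mathcal I|/s'$. Comparison with $[1,s]$ gives $\zeta(\ln s')^2\ge\beta\ln s$. Therefore $s'\to\infty$ and $\alpha:=\beta/(\zeta\ln s')\le1$. By maximality, $D$ has density at most $\zeta/\delta^2$ in every subinterval of length at least $(s')^\delta$.

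Keep the $i$th smallest element of $D\cap\mathcal I$ exactly when $\lfloor i\alpha\rfloor>\lfloor(i-1)\alpha\rfloor$. This keeps $\lfloor\beta s'/\ln s'\rfloor$ elements, and at most $\alpha m+1$ of any $m$ consecutive ones. Translating $D$ only adds a multiple of the identity to $C$. We may therefore translate $\mathcal I$ to $[1,s']$ and rename $s'$ as $s$, which completes the reduction.

Let $\ell_0=s^\delta$ and $\ell_1=s^{1-\delta}$. Define $\kappa(t)=1/t$ for $\ell_0\le|t|\le\ell_1$, and $\kappa(t)=0$ otherwise. For $c\in D$, let

$$h^+(c)=\sum_{v\in D,\ v>c}\kappa(v-c),\qquad h^-(c)=\sum_{v\in D,\ v<c}\kappa(c-v).$$

By (3) and a dyadic decomposition, $h^\pm(c)=O(1)$.

**Lemma 3.** *There are $c_1<c_2$ in $D$, of equal parity, with $c_2-c_1=\Theta(s)$ and $h^\pm(c_i)\ge\frac23+3\eta$ for $i=1,2$.*

*Proof:* We show that $h^++h^-$ is large on average and that $h^+-h^-$ is small on average. For $t>0$, the Cauchy–Schwarz inequality gives

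$$\sum_{c,v\in D}(t-|c-v|)_+=\int_{\mathbb R}|D\cap[y,y+t]|^2\,dy\ge\frac{t^2|D|^2}{s+t}.$$

Multiply by $2t^{-3}$ and integrate over $[\ell_0,\ell_1]$. On the left, a pair at distance $u\ge\ell_0$ contributes at most $\kappa(u)$, since $\int_u^\infty2(t-u)t^{-3}dt=1/u$. Each closer pair contributes at most $2/\ell_0$, and by (3) there are $O(|D|\ell_0/\ln s)$ of them. Hence

$$\frac1{|D|}\sum_{c\in D}\big(h^+(c)+h^-(c)\big)\ge2\beta(1-2\delta)-o(1)\ge\tfrac43+\varepsilon-o(1).\tag{4}$$

Next, expand

$$\sum_{c\in D}\big(h^+(c)-h^-(c)\big)^2=\sum_{c\in D}\Big(\sum_{v\in D}\kappa(v-c)\Big)^2.$$

The square terms total $O(|D|/\ell_0)$. Three elements of $D$ with consecutive gaps $u,u'>0$ contribute

$$2\big[\kappa(u+u')(\kappa(u)+\kappa(u'))-\kappa(u)\kappa(u')\big].$$

This is nonpositive if $u+u'>\ell_1$. Otherwise, it vanishes when both gaps are at least $\ell_0$ and when both are less than $\ell_0$. In the remaining case, it is at most $2/\max\{u,u'\}^2$.

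For a fixed middle element, (3) allows $O(\ell_0/\ln s)$ choices of the short gap, and the sum over the long gap is $O(1/\ell_0)$. Thus the mean of $(h^+-h^-)^2$ over $D$ is $O(1/\ln s)$.

Together with (4), this shows that the mean of $\min\{h^+,h^-\}$ is at least $\frac23+\frac\varepsilon2-o(1)$. Since $h^\pm$ are bounded, $\Omega(s/\ln s)$ elements have $\min\{h^+,h^-\}\ge\frac23+\frac\varepsilon4=\frac23+3\eta$. At least half of them have the same parity. By (3), the smallest and largest of these are $\Omega(s)$ apart. ∎

### B. Construction of the Invariant Subspace

The plan is to build two vectors that nearly attain equality in the second part of Lemma 2, one around each *center* $c_i$. We then correct them to an exact solution with integer entries and a 0–1 adjacency matrix.

*Proof of Proposition 2:* Let $\mu=(c_1+c_2)/2$ and $g=(c_2-c_1)/2$, and define

$$C=\begin{bmatrix}\mu+1&g\\g&\mu\end{bmatrix}.$$

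Its eigenvalues are $\mu+\frac12\mp\sqrt{g^2+1/4}$, that is, $\lambda_i=c_i+\frac12+O(1/s)$ for $i=1,2$. Let $\xi_1,\xi_2$ be corresponding orthonormal row eigenvectors.

We call $X_v$ the *label* of a node $v$, and $b_v=X_v(vI-C)$ its *demand*. The matrix equation in property 1 is $A(H)X=b$. It says that the demand of each node equals the sum of the labels of its neighbors. Put

$$N=s^{1+3\gamma},\qquad M=Ns^{-\delta}=s^{1-13\gamma},\qquad K=\lfloor|D|/20\rfloor=\Theta(s/\ln s).$$

*Step 1: The main nodes.* Fix $i\in\{1,2\}$ and a side $\rho\in\{+1,-1\}$. Among the $v\in D$ with $\ell_0\le\rho(v-c_i)\le\ell_1$, choose two disjoint classes whose sums of $1/|v-c_i|$ are

$$\eta+O(s^{-\delta})\qquad\text{and}\qquad\tfrac23+\eta+O(s^{-\delta}).$$

A greedy choice works by Lemma 3, since each term is at most $s^{-\delta}$. Give the nodes of the first class the sign $\sigma_v=+1$, and those of the second class the sign $\sigma_v=-1$. Record their side as $\rho_v=\rho$.

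Let $W_i$ be the union of the four classes around $c_i$. The sets $W_i\cup\{c_i\}$ are disjoint and have $O(s^{1-\delta})$ elements. Define the labels by rounding the following vectors to nearest points of $2\mathbb Z^2$:

$$X_{c_i}\approx\tfrac43N\xi_i,\qquad X_v\approx\frac{\sigma_vN}{|v-c_i|}\,\xi_i\quad(v\in W_i).$$

Each label in $W_i$ has norm $O(M)$. The labels of a positive class sum to $\eta N\xi_i+O(M)$, and those of a negative class sum to $-(\frac23+\eta)N\xi_i+O(M)$. Therefore

$$X_{c_i}+\sum_{v\in W_i}X_v=O(M).\tag{5}$$

Since $\|vI-C\|=O(s)$, the demands are

$$b_{c_i}=-\tfrac23N\xi_i+O(s),\qquad b_v=\sigma_v\rho_vN\xi_i+O(s)\quad(v\in W_i).\tag{6}$$

Join $c_i$ to those $v\in W_i$ with $\sigma_v\rho_v=1$. They form one positive and one negative class. Hence the demand of $c_i$ is met up to an error in $2\mathbb Z^2$ of norm $O(s)$.

*Step 2: The auxiliary nodes.* At least $|D|/3$ of the unused elements of $D$ have a common parity. We draw all further nodes from them and call these nodes *auxiliary*. Let $j=\lfloor s^{2\gamma}\rfloor$.

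(a) Add $O(s^{1-2\gamma})$ nodes with labels in $2\mathbb Z^2$ of norm $O(j)$. Join some of them to $c_1$ and others to $c_2$, so that both centers have their demands met exactly. Use the rest to make the sum of all labels zero. This is possible because the three vectors to be corrected lie in $2\mathbb Z^2$ and have norm $O(s)$. No further edges at the centers will be added.

(b) Add $K$ pairs of nodes with labels $\pm(1,0)$ and $K$ pairs with labels $\pm(0,1)$. Among these nodes, let $R_1$ consist of those labeled $(1,0)$ and $R_2$ of those labeled $(0,1)$. Put $R=R_1\cup R_2$.

(c) Define $\Psi(y_1,y_2)=g(y_1^2-y_2^2)-y_1y_2$. Direct multiplication shows that $X^TXC$ is symmetric if and only if $\sum_v\Psi(X_v)=0$. The same calculation gives $\Psi(\xi_i)=0$, so a label $y\xi_i+O(1)$ has $\Psi$-value $O(s(|y|+1))$. The nodes of Step 1 thus contribute $O(sN)$ to the sum. Those of (a) contribute $O(s^{2+2\gamma})$, and those of (b) contribute zero. The current sum is therefore $O(s^{2+3\gamma})$, and it is even.

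We cancel this sum greedily by adding pairs of nodes with opposite labels. The following four types of pairs are used in order.

| Labels of a pair | Change in the sum | Number of pairs |
|---|---|---|
| $\pm(j,0)$ or $\pm(0,j)$ | $\pm2gj^2$ | $O(s^{1-\gamma})$ |
| $\pm(1,0)$ or $\pm(0,1)$ | $\pm2g$ | at most $j^2$ |
| $\pm(j,-j)$ or $\pm(j,j)$ | $\pm2j^2$ | $O(s^{1-4\gamma})$ |
| $\pm(1,-1)$ or $\pm(1,1)$ | $\pm2$ | at most $j^2$ |

In total, we use $4K+O(s^{1-\gamma})<|D|/3$ auxiliary nodes. Let $U$ be the set of all labeled nodes. Then $\mathbf 1^TX=0$. The norms of the auxiliary labels sum to $O(s^{1+\gamma})=o(N)$, and each auxiliary demand is $O(s^{1+2\gamma})=o(N)$. Away from the centers, every label has norm $O(M)$, and these norms sum to $O(N)$.

By (c), the matrix $X^Tb=X^T\Delta_UX-X^TXC$ is symmetric. Its diagonal is even. Indeed, labels in $2\mathbb Z^2$ contribute even numbers, and all other labels occur in opposite pairs on nodes of equal parity. Consequently, for every graph $H'$ on $U$,

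$$X^T\big(b-A(H')X\big)\text{ is symmetric with even diagonal.}\tag{7}$$

*Step 3: A solution with fractional edges.* Let $U'=U\setminus\{c_1,c_2\}$, and let $X'$ be the restriction of $X$ to $U'$. For $v\in U'$, let $b'_v$ be $b_v$ minus the label of its adjacent center, if it has one. Since the demands of the centers are met, (7) shows that $X'^Tb'$ is symmetric.

For $v\in W_1\cup W_2$, put $\omega_v=1$ if $\sigma_v=1$, and $\omega_v=\eta/(\frac23+\eta)$ otherwise. Then $\sum_{v\in W_i}\omega_vX_v=o(N)$. Define a symmetric matrix $\Pi^0$ on $U'$, including its diagonal, by

$$\Pi^0_{uv}=\begin{cases}
\dfrac12+\dfrac{\sigma_u\sigma_v(\rho_u+\rho_v)}{4(1+3\eta)},&u,v\in W_i,\\[2mm]
\omega_u\omega_v/2,&u\in W_1,\ v\in W_2,\\
\omega_u/2,&u\in W_i,\ v\text{ auxiliary},\ v\not\sim c_i,\\
1-\omega_u/2,&u\in W_i,\ v\text{ auxiliary},\ v\sim c_i,\\
1/2,&u,v\text{ auxiliary}.
\end{cases}$$

All entries lie in $[2\theta,1-2\theta]$ for some constant $\theta>0$. We claim that every row of $\mathcal E=b'-\Pi^0X'$ is $o(N)$.

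For $v\in W_i$, the class sums of Step 1 give

$$\sum_{u\in W_i}\Pi^0_{vu}X_u=\left(-\tfrac23+\tfrac13\sigma_v\rho_v\right)N\xi_i+o(N),$$

and the other nodes of $U'$ contribute $o(N)$. The center contributes $\frac23(1+\sigma_v\rho_v)N\xi_i+O(1)$. The total agrees with (6) up to $o(N)$. For an auxiliary node $v$, the set $W_i$ contributes $o(N)$ if $v\not\sim c_i$. By (5), it contributes $-X_{c_i}+o(N)$ if $v\sim c_i$. This proves the claim.

Let $Y_0$ have row $\sigma_v\xi_i$ for $v\in W_i$, and zero rows elsewhere in $U'$. Then $X'^TY_0=(\frac43+4\eta)NI+o(N)$. Hence $Y=Y_0(X'^TY_0)^{-1}$ has entries $O(1/N)$ and satisfies $Y^TX'=I$. The matrix $X'^T\mathcal E$ is symmetric and has entries $o(N^2)$. It follows that

$$\Pi=\Pi^0+\mathcal EY^T+Y\mathcal E^T-Y(X'^T\mathcal E)Y^T$$

is symmetric, differs from $\Pi^0$ by $o(1)$ in every entry, and satisfies $\Pi X'=b'$ exactly.

*Step 4: Rounding.* For each pair of distinct nodes $u,v\in U'$ that are not both in $R$, include the edge $\{u,v\}$ independently with probability $\Pi_{uv}$. For now, keep the fractional entries on $R\times R$.

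The squared norms of the labels in $U'$ sum to $O(MN)=O(s^{2-10\gamma})$, and dropping a diagonal entry causes an error of $O(M)$. By Hoeffding's inequality [18] and a union bound, there is an outcome with the following two properties:

- Every demand is met with an error of at most $s^{1-4\gamma}$ in each coordinate.
- Every $v\in U'\setminus R$ has at least $\theta K/2$ neighbors and at least $\theta K/2$ non-neighbors in each of $R_1$ and $R_2$.

Process the nodes $v\in U'\setminus R$ one at a time. The error at $v$ is an integer vector. Remove its $k$th coordinate by adding or deleting at most $s^{1-4\gamma}$ edges between $v$ and $R_k$, for $k=1,2$. Apart from $v$, this affects only nodes of $R$.

To control that effect, define the *load* of $z\in R$ as the sum of $\|X_v\|$ over all pairs $\{v,z\}$ changed so far. The total load is always $O(s^{1-4\gamma}N)=O(s^{2-\gamma})$. Hence there is a threshold $T=O(s^{2-\gamma}/K)=o(K)$ that is exceeded by the loads of at most $\theta K/4$ nodes at any time. Since $s^{1-4\gamma}\le\theta K/4$, each $v$ can be corrected using only nodes of load at most $T$. All final loads are then at most $T+O(M)=o(K)$.

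Now discard the fractional entries. Let $H'$ be the resulting graph on $U$, and let $b''=b-A(H')X$. This integer matrix vanishes outside $R$. For $z\in R$,

$$b''_z=\sum_{u\in R}\Pi_{zu}X_u+o(K)=\left(\tfrac K2,\tfrac K2\right)+o(K).$$

The $(k,l)$ entry of $X^Tb''$ is $\sum_{z\in R_k}b''_{z,l}$. By (7), these sums are even for $k=l$, and the two sums with $k\ne l$ are equal. Lemma 1 therefore provides a graph on $R_1$, a graph on $R_2$, and a bipartite graph between them, in which each $z\in R$ has exactly $b''_{z,l}$ neighbors in $R_l$. Adding these edges to $H'$ gives a graph $H$ with $A(H)X=b$. This proves property 1.

*Step 5: The zero-sum sets.* Work modulo the lattice generated by the indicator vectors of zero-sum sets, and fix $z_k\in R_k$ for $k=1,2$. We claim that

$$e_v\equiv X_{v,1}e_{z_1}+X_{v,2}e_{z_2}\qquad\text{for all }v\in U.\tag{8}$$

For the nodes of Step 2(b), this holds because any two nodes with opposite labels form a zero-sum set.

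Next, let $S$ be a set of other nodes whose labels sum to $(y_1,y_2)$, with $|y_1|,|y_2|\le K$. It can be completed to a zero-sum set using nodes of Step 2(b). Hence $\mathbf 1_S\equiv y_1e_{z_1}+y_2e_{z_2}$.

Since $M=o(K)$, this applies to each remaining single node of $U'$. By (5), it also applies to $W_i\cup\{c_i\}$, which gives (8) for the centers. Finally, (8) shows that $t\equiv0$ whenever $t\in\mathbb Z^U$ and $t^TX=0$. This proves property 2. ∎

## V. Conclusion

This paper has examined how far the degree-based selection of control nodes for threshold graphs extends to general connected graphs. When only the degree sequence is known and it has $s$ distinct entries, the number of nodes that can be left uncontrolled is $(\frac23+o(1))s/\ln s$ in the worst case, and Procedure 1 attains this value. When the edges are known, the worst-case number is linear in $s$. Its leading constant is not determined here: Theorems 2 and 3 place it between $3/8$ and $175/176$. In particular, one control node suffices for a connected graph with $n-1$ distinct degrees, whereas linearly many may be needed with $n-2$.

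## References

[1] A. Olshevsky, "Minimal controllability problems," arXiv:1304.3071, 2013.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, 2011.

[3] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, 2009.

[4] A. Y. Yazıcıoğlu, W. Abbas, and M. Egerstedt, "Graph distances and controllability of networks," arXiv:1608.04309, 2016.

[5] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[6] Z. Ji, T. Chen, and H. Yu, "Destructive nodes in multi-agent controllability," arXiv:1506.05713, 2015.

[7] L. Dai, "Minimal leader set for controllability of k-distant trees," arXiv:2202.02741, 2022.

[8] C. O. Aguilar and B. Gharesifard, "Laplacian controllability classes for threshold graphs," *Linear Algebra Appl.*, vol. 471, pp. 575–586, 2015.

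[9] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Controllability analysis of threshold graphs and cographs," arXiv:1802.04022, 2018.

[10] S.-P. Hsu, "Laplacian controllability of threshold graphs," arXiv:1711.10667, 2017.

[11] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Laplacian dynamics on cographs: Controllability analysis through joins and unions," *IEEE Trans. Autom. Control*, vol. 66, pp. 1383–1390, 2021.

[12] I. Bárány and J. Solymosi, "Gershgorin disks for multiple eigenvalues of non-negative matrices," in *A Journey Through Discrete Mathematics*. Springer, 2017.

[13] K. Fan and A. J. Hoffman, "Lower bounds for the rank and location of the eigenvalues of a matrix," *Nat. Bur. Standards Appl. Math. Ser.*, vol. 39, 1954.

[14] R. Tyshkevich, "Decomposition of graphical sequences and unigraphs," *Discrete Math.*, vol. 220, 2000.

[15] R. Merris, "Laplacian graph eigenvectors," *Linear Algebra Appl.*, vol. 278, pp. 221–236, 1998.

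[16] R. A. Brualdi, *Combinatorial Matrix Classes*. Cambridge University Press, 2006.

[17] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
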